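# Testing the linearity of the drift of a diffusion from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion with $\alpha$-Hölder drift $b$ is recorded $N$ times, with step $\delta$, through additive i.i.d. errors. We ask how far from linear $b$ must be for the data to reveal it. For $\delta\asymp N^{-\beta}$ and every $0\le\beta<1$, we determine the minimax separation rate, logarithms included, in three situations: the diffusion coefficient is a known constant, the noise variance is known, or neither is known. The three rates coincide when $\beta\ge 2/(2\alpha+3)$. Below this value, three autocovariances detect oscillations of the drift that are much finer than the resolution $\delta^{1/4}$ of local means. For a fixed step, the rates are $N^{-\alpha/(4\alpha+4)}$, $N^{-\alpha/(4\alpha+8)}$ and $(\ln N)^{-\alpha/2}$. One known number thus turns a logarithmic rate into a polynomial one, even if the errors are Gaussian.

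**Running title:** Linearity tests for noisy diffusions

**Keywords:** drift; minimax testing; noisy data; spectral measure; stationary diffusion.

## 1 Introduction

Let $(X_t)$ be the stationary solution of the scalar equation
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t,\tag{1}$$
and suppose that the available data are
$$Y_k=X_{k\delta}+\varepsilon_k,\qquad k=1,\dots,N,\tag{2}$$
with i.i.d. centred errors. We write $T=N\delta$.

Schmisser (2011) estimates $b$ from means of consecutive observations. For a drift of smoothness $\alpha$, her quadratic risk bound has order $T^{-2\alpha/(2\alpha+1)}+\delta^{1/2}$. The last term appears because a local mean locates $X_t$ only to within $\delta^{1/4}$. In her simulations, linear drifts usually produce linear estimators, but so do some nonlinear drifts. This raises the question studied here: *which departures from linearity can noisy data reveal, and can they be finer than the scale at which the path is seen?*

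Without noise, linearity of the drift is a much debated hypothesis (Aït-Sahalia (1996), Chapman and Pearson (2000)). For the model (2), Nakakita and Uchida (2018) construct parametric tests, and Maillet and Szymanski (2024) reduce the bias of local means when estimating the invariant density. Both works require $\delta\to0$. For fixed $\delta$ the natural benchmark is deconvolution, where Gaussian errors force logarithmic rates for estimation (Fan (1991)) and for goodness-of-fit testing (Butucea (2007)). We know of no minimax testing result for (1)–(2).

We find the separation rate for every step $\delta\asymp N^{-\beta}$, $0\le\beta<1$. It can be polynomially smaller than the benchmark suggests. The noise hides the first-order effect of a fast oscillation of $b$. Its second-order effect on the autocovariances has a fixed sign and survives.

Several ingredients are classical. The link between linear drifts, linear eigenfunctions and exponential autocorrelations appears in Hansen *et al.* (1998) and Bibby *et al.* (2005). A rough potential is known to slow a diffusion down (Zwanzig (1988)). Closest to our first statistic, Dechant (2018) obtains from equilibrium trajectories a lower bound for the diffusion coefficient which is exact for harmonic traps. For small steps we use a residual test in the spirit of Zheng (1996), with the lagged means of Schmisser (2011), and Ingster's mixture argument (Ingster and Suslina (2003)). The new parts are quantitative Jensen inequalities for noisy data and the matching lower bounds. The latter control the likelihood of the hidden diffusion to second order, by repeated bisection of the time interval.

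Section 2 gives the assumptions and Section 3 the inequalities. The tests and the main theorem are in Section 4, and Section 5 treats an example. Section 6 and the Appendix contain the proofs.

## 2 Model and assumptions

We fix $\alpha\ge1$, $K\ge4$ and $A=[-1,1]$.

**Assumption 1.** The functions $b$ and $\sigma$ are $K$-Lipschitz, $1/K\le\sigma\le K$, and $xb(x)\le-|x|/K$ for $|x|\ge K$.

**Assumption 2.** For $j=\lceil\alpha\rceil-1$, the derivative $b^{(j)}$ exists and $|b^{(j)}(x)-b^{(j)}(y)|\le K|x-y|^{\alpha-j}$.

**Assumption 3.** The errors are i.i.d., centred and independent of $X$, with $\tau^2:=\mathbb E\varepsilon_1^2\ge1/K$ and $\mathbb E\varepsilon_1^4\le K$.

**Assumption 4.** $\delta=\delta_0N^{-\beta}$, with $0<\delta_0\le1$ and $0\le\beta<1$.

Let $\Theta$ be the set of triples ($b$, $\sigma$, law of $\varepsilon_1$) satisfying Assumptions 1–3. Let $\Theta_\sigma$ be the subset where $\sigma\equiv1$, and $\Theta_\tau$ the subset where $\tau=1$. The shape of the error law is unknown in all three models.

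Positive constants $c,C$ depend only on $\alpha,K,\beta,\delta_0$ and may change from line to line. All $O_P$ bounds are uniform over the model, and $N$ is taken large.

The process is reversible, with invariant density $\pi\propto\sigma^{-2}\exp(2\int_0^xb/\sigma^2)$. Assumption 1 gives
$$|b(x)|\le C(1+|x|),\quad \pi(x)\le Ce^{-c|x|},\quad|\pi'(x)|\le C(1+|x|)\pi(x),\quad\inf_A\pi\ge c.\tag{3}$$
It also gives $\sup_{x>0}\int_x^\infty\pi\int_0^x\pi^{-1}\le C$, and the same bound on the negative half-line. By the criterion of Muckenhoupt (1972), the generator $\mathcal L$ therefore has a spectral gap at least $c$.

We measure nonlinearity by $d(b)=\inf\{\|b-\ell\|_{L^2(A)}:\ell\text{ affine}\}$. For a given model, set
$$\mathcal R_N(\rho)=\inf_{\text{tests}}\Big\{\sup_{b\text{ affine}}\mathbb P(\text{reject})+\sup_{d(b)\ge\rho}\mathbb P(\text{accept})\Big\}.$$
We call $\rho_N$ the *separation rate* if
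$$\lim_{M\to\infty}\limsup_N\mathcal R_N(M\rho_N)=0\quad\text{and}\quad\lim_{M\to0}\liminf_N\mathcal R_N(M\rho_N)=1.$$

## 3 Autocovariances of the group means

Let $m=\mathbb EX_0$ and $v=\operatorname{Var}X_0\in[c,C]$. Let $\mu$ be the spectral measure of the function $x-m$ for the operator $-\mathcal L$ on $L^2(\pi)$. Then
$$\operatorname{Cov}(X_0,X_t)=\int e^{-\lambda t}d\mu(\lambda),\qquad2\int\lambda\,d\mu=\mathbb E\sigma^2(X_0).\tag{4}$$
Since $\mathcal Lx=b$, the function $g_\theta(x)=b(x)+\theta(x-m)$ satisfies
$$\int g_\theta^2\pi=\int(\lambda-\theta)^2d\mu,\qquad\frac12\int\sigma^2g_\theta'^2\pi=\int\lambda(\lambda-\theta)^2d\mu.\tag{5}$$
In particular, $b$ is affine exactly when $\mu$ is a point mass.

Choose a group size $p$ with $\Delta=p\delta\le1$, and set $\bar Y_k=p^{-1}\sum_{j=1}^pY_{kp+j}$. For $j\ge1$, the errors do not contribute to
$$\gamma_j:=\operatorname{Cov}(\bar Y_0,\bar Y_j)=\int e^{-j\lambda\Delta}\,\Omega\,d\mu,\qquad\Omega(\lambda)=\Big(\frac{\sinh(\lambda\Delta/2)}{p\sinh(\lambda\delta/2)}\Big)^2\in[1,e^{\lambda\Delta}].\tag{6}$$
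For $|z|<1$ and $y=-\ln(1-z)$, let
$$\Phi(z)=\frac{y^3}{z^2}\Big(\frac{\sinh(y/2p)}{y/2p}\Big)^2=z+\frac32z^2+\cdots.\tag{7}$$
The coefficients of this series are nonnegative and are largest when $p=1$. Define
$$J_\sigma=\frac\Delta2-\gamma_1\Phi\Big(1-\frac{\gamma_2}{\gamma_1}\Big),\qquad J_\tau=\gamma_2-\frac{\gamma_1^2}{v},\qquad J=\gamma_3-\frac{\gamma_2^2}{\gamma_1}.$$
We use $J_\sigma$ only when $\sigma\equiv1$, and $J_\tau$ only when $p=1$.

**Proposition 1.** *The three quantities vanish if $b$ is affine. If $d(b)\ge\rho>0$ and $s=\Delta\rho^{-2/\alpha}$, then*
$$J_\sigma\ge\frac{c\Delta^2\rho^2}{1+s},\qquad J_\tau\ge\frac{c\Delta^2\rho^2}{(1+s)^2},\qquad J\ge c\Delta^2\rho^2e^{-Cs}.$$

## 4 Tests

### 4.1 Separation rates

Set
$$\beta_1=\frac1{2\alpha+4},\qquad\beta_2=\frac2{2\alpha+3},\qquad\beta_3=\frac8{4\alpha+9}.$$

**Theorem 1.** *Under Assumptions 1–4, the separation rate $\rho_N$ is given by the following table.*

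| | $\Theta_\sigma$ | $\Theta_\tau$ | $\Theta$ |
|---|---|---|---|
| $0\le\beta<\beta_1$ | $(N\sqrt\delta)^{-\alpha/(4\alpha+4)}$ | $N^{-\alpha/(4\alpha+8)}$ | $(\delta/\ln N)^{\alpha/2}$ |
| $\beta_1\le\beta<\beta_2$ | $(N\sqrt\delta)^{-\alpha/(4\alpha+4)}$ | $(\delta/N)^{\alpha/(4\alpha+10)}$ | $(\delta/N)^{\alpha/(4\alpha+10)}$ |
| $\beta_2\le\beta<\beta_3$ | $(\sqrt\delta/\ln N)^{\alpha/2}$ | $(\sqrt\delta/\ln N)^{\alpha/2}$ | $(\sqrt\delta/\ln N)^{\alpha/2}$ |
| $\beta_3\le\beta<1$ | $T^{-2\alpha/(4\alpha+1)}$ | $T^{-2\alpha/(4\alpha+1)}$ | $T^{-2\alpha/(4\alpha+1)}$ |

*The first two columns are unchanged if the errors are known to be $\mathcal N(0,1)$.*

Every entry is of smaller order than $T^{-\alpha/(2\alpha+1)}+\delta^{1/4}$, the accuracy given by the risk bound of Schmisser (2011).

Theorem 1 follows from Theorems 2–4. Each test below contains a threshold constant $\kappa$. We say that it *attains* $\rho_N$ if, by choosing first $\kappa$ and then $M$ large, the sum of its two errors at separation $M\rho_N$ can be made arbitrarily small for large $N$.

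### 4.2 Large steps: tests based on autocovariances

Let $n=\lfloor N/p\rfloor-3$ and $U_k=\bar Y_{k+1}-\bar Y_k$. With sums over $0\le k<n$, set
$$\hat a_j=\frac1n\sum U_kU_{k+j}\quad(j=0,1,2),\qquad\hat m=\frac1n\sum\bar Y_k,\qquad\hat\gamma_1=\frac1n\sum\bar Y_k\bar Y_{k+1}-\hat m^2,$$
$$\hat\gamma_2=\hat\gamma_1-\frac{\hat a_0}2-\hat a_1,\qquad\hat\gamma_3=2\hat\gamma_2-\hat\gamma_1-\hat a_2,\qquad\hat v=\hat\gamma_1+\frac{\hat a_0}2-1.$$
The last three relations hold for the population quantities, the third when $p=\tau=1$. Substitution gives $\hat J_\sigma,\hat J_\tau,\hat J$, which we set to zero when undefined. We reject when the chosen statistic exceeds $\kappa e_N$, where
$$e_N=(\Delta+1/p)/\sqrt n.$$

**Theorem 2.** *Let $\beta<\beta_2$. The rate of Theorem 1 is attained by*

1. *$\hat J_\sigma$ with $p=\lfloor\delta^{-1/2}\rfloor$, on $\Theta_\sigma$;*
2. *$\hat J_\tau$ with $p=1$, on $\Theta_\tau$, if $\beta<\beta_1$;*
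3. *$\hat J$ with $p=1$, on $\Theta$, if $\beta<\beta_1$;*
4. *$\hat J$ with $p=\lceil\rho_N^{2/\alpha}/\delta\rceil$, on $\Theta$ and $\Theta_\tau$, if $\beta\ge\beta_1$.*

### 4.3 Small steps: a test based on residuals

Take $p=\lfloor\delta^{-1/2}\rfloor$ and $h=\max(\sqrt\Delta,T^{-2/(4\alpha+1)})$. Let $\varphi_h$ be the $\mathcal N(0,h^2)$ density. Cut the sample into five consecutive segments of equal length. On the first, compute $\hat m$ and $\hat\theta=\Delta^{-1}\ln(\hat\gamma_1/\hat\gamma_2)$. On the third and on the fifth, compute
$$R_k=\frac{\bar Y_{k+1}-\hat m-e^{-\hat\theta\Delta}(\bar Y_k-\hat m)}{\Delta},\qquad\hat H(y)=\frac1n\sum_kR_k\,\varphi_h(y-\bar Y_{k-1}),$$
where $n\asymp T/\Delta$ is now the number of terms in a segment. Let $\hat J_h$ be the scalar product in $L^2(\mathbb R)$ of the two functions $\hat H$.

**Theorem 3.** *If $\beta\ge\beta_2$, the test which rejects when $\hat J_h>\kappa/(T\sqrt h)$ attains the rate of Theorem 1 on $\Theta$.*

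### 4.4 Lower bounds

**Theorem 4.** *For every entry of the table, $\lim_{M\to0}\liminf_N\mathcal R_N(M\rho_N)=1$. In the first two columns this holds with the errors restricted to be $\mathcal N(0,1)$.*

**Remark 1.** The first three statistics of Theorem 2 do not involve $\alpha$. We do not study adaptation for the others, nor the calibration of $\kappa$.

## 5 Example

For Lipschitz drifts ($\alpha=1$), the thresholds are $1/6$, $2/5$ and $8/13$. At a fixed step, the three rates are $N^{-1/8}$, $N^{-1/12}$ and $(\ln N)^{-1/2}$.

With $\sigma$ known, the exponent of $1/N$ is not monotone in $\beta$. It falls from $1/8$ at $\beta=0$ to $1/10$ at $\beta=2/5$, rises to $2/13$ at $\beta=8/13$, and then falls to zero. For general $\alpha$ and in all three models, the best exponent is reached at $\beta=\beta_3$, where $\rho_N\asymp N^{-2\alpha/(4\alpha+9)}$.

## 6 Proofs

Lemmas 1–5 are proved in the Appendix.

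### 6.1 Proof of Proposition 1

**Lemma 1.** *Let $g=b-\ell\ne0$, where $\ell$ is affine with coefficients bounded by $C$. For $a\in\{1/2,1\}$, set $r=\|g\pi^a\|_2$ and $\Psi=(|g'|+(1+|x|)|g|)\pi^a$. Then*
$$\|\Psi\|_2\le Cr^{1-1/\alpha},\qquad\|\Psi\|_\infty\le Cr^{1-3/(2\alpha)}.$$

Let $d(b)\ge\rho$ and $0\le\theta\le C$. Then $r^2=\int g_\theta^2\pi\ge c\rho^2$. By (5) and Lemma 1, $\int\lambda(\lambda-\theta)^2d\mu\le Cr^{2-2/\alpha}$. Markov's inequality gives
$$\int_{\lambda\le C\rho^{-2/\alpha}}(\lambda-\theta)^2d\mu\ge r^2/2\ge c\rho^2.\tag{8}$$
With $z=1-e^{-\lambda\Delta}$ and $\bar z=1-e^{-\theta\Delta}$, we also have
$$|z-\bar z|\ge c\Delta|\lambda-\theta|/(1+\lambda\Delta).\tag{9}$$
By (4), (6) and Jensen's inequality,
$$ve^{-C\Delta}\le\gamma_2\le\gamma_1\le v.\tag{10}$$

Define $\theta\in[0,C]$ by $e^{-\theta\Delta}=\gamma_2/\gamma_1$, and let $\mu_1=e^{-\lambda\Delta}\Omega\mu$. Then $\bar z$ is the mean of $z$ under $\mu_1/\gamma_1$, and $J=\int(z-\bar z)^2d\mu_1$. If instead $e^{-\theta\Delta}=\gamma_1/v$ and $p=1$, then $J_\tau=\int(z-\bar z)^2d\mu$. The bounds for $J$ and $J_\tau$ follow from (8) and (9).

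Let now $\sigma\equiv1$, with the first choice of $\theta$. By (6) and (7), $\Phi(z)d\mu_1=\lambda\Delta\,d\mu$, and this measure has mass $\Delta/2$. Hence
$$J_\sigma=\int\big[\Phi(z)-\Phi(\bar z)-\Phi'(\bar z)(z-\bar z)\big]d\mu_1.$$
For $k\ge2$, we have $z^k-\bar z^k-k\bar z^{k-1}(z-\bar z)\ge(z-\bar z)^2z^{k-2}$. The bracket is therefore at least $(z-\bar z)^2(\Phi(z)-z)/z^2$. From $\Phi(z)\ge z+\frac32z^2$ we get $\Phi(z)-z\ge\frac35z\Phi(z)$. Thus
$$J_\sigma\ge\frac35\int(z-\bar z)^2\frac{\lambda\Delta}{z}d\mu\ge\frac3{10}\int(z-\bar z)^2(1+\lambda\Delta)d\mu,$$
and (8) and (9) apply again.

If $b$ is affine, $z=\bar z$ on the support of $\mu$, so the three quantities vanish. ∎

### 6.2 Proof of Theorem 2

Let $(\xi_k)$ be a stationary sequence, where $\xi_k$ is a function of the path and of the errors on $(k\Delta,(k+4)\Delta]$. The Markov property and the spectral gap bound the covariances at lags $\ge4$. Summing them gives, with sd denoting standard deviation,
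$$\operatorname{Var}\Big(\frac1n\sum\xi_k\Big)\le\frac Cn\Big(\operatorname{Var}\xi_0+\frac1\Delta\operatorname{sd}(\mathbb E[\xi_0|X_0])\operatorname{sd}(\mathbb E[\xi_0|X_{4\Delta}])\Big)\le\frac CT\operatorname{Var}\xi_0.\tag{11}$$
In particular, $\hat m-m$ and $\hat\gamma_1-\gamma_1$ are $O_P(T^{-1/2})$.

Write $U_k=\int w_k(t)dX_t+\bar\varepsilon_{k+1}-\bar\varepsilon_k$, where $0\le w_k\le1$ is deterministic and supported in $(k\Delta,(k+2)\Delta]$. The martingale, drift and noise parts have $L^4$ norms at most $C\sqrt\Delta$, $C\Delta$ and $C/\sqrt p$. So $\operatorname{Var}(U_0U_j)\le C(\Delta+1/p)^2$, and
$$\mathbb E[U_0U_j|X_0]=\text{constant}+\int w_0w_j\,\mathbb E[\sigma^2(X_t)|X_0]dt+O_{L^2}(\Delta^{3/2}).$$
The integral is at most $C\Delta$, and it is nonrandom if $j=2$ or $\sigma\equiv1$. By reversibility the same bounds hold given $X_{4\Delta}$. Now (11) yields
$$\operatorname{Var}\hat a_j\le C(e_N^2+\Delta/n),\qquad\operatorname{Var}\hat a_j\le Ce_N^2\ \text{ if } j=2,\ \sigma\equiv1\text{ or }p=1.\tag{12}$$

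We have $J=(\gamma_1-2\gamma_2+\gamma_3)-(\gamma_1-\gamma_2)^2/\gamma_1$, with $\gamma_1\ge c$ and $\gamma_1-\gamma_2\le C\Delta$ by (10). Setting $e'=e_N+\sqrt{\Delta/n}$, we obtain
$$\hat J-J=O_P\big(e_N+\Delta e'+e'^2+\Delta^2T^{-1/2}\big)=O_P(e_N).$$
The same argument applies to $J_\tau$. For $J_\sigma$, the map $(\gamma,D)\mapsto\gamma\Phi(D/\gamma)$ has partial derivatives $O(D^2)$ and $O(1)$ near $(\gamma_1,\gamma_1-\gamma_2)$. Hence $\hat J_\sigma-J_\sigma=O_P(e_N)$ too.

It remains to compare $e_N$ with the bounds of Proposition 1 at $\rho=M\rho_N$, $M\ge1$.

1. Here $\rho_N^{2/\alpha}\le C\Delta$, $n\asymp N\sqrt\delta$ and $e_N\asymp\Delta/\sqrt n$. So $J_\sigma\ge cM^2\Delta\rho_N^{2+2/\alpha}\ge cM^2e_N$.
2. Here $\rho_N^{2/\alpha}\le C\delta$ and $e_N\asymp N^{-1/2}$. So $J_\tau\ge cM^2\rho_N^{2+4/\alpha}\ge cM^2e_N$.
3. Here $J\ge c\,\delta^{2+\alpha}(\ln N)^{-\alpha}N^{-CM^{-2/\alpha}}$. As $\beta(2+\alpha)<1/2$, we get $J/e_N\to\infty$ for large $M$.
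4. Here $\Delta\asymp\rho_N^{2/\alpha}\le C\sqrt\delta$ and $e_N\asymp(\delta/(N\Delta))^{1/2}\asymp\Delta^2\rho_N^2$. So $J\ge cM^2e_N$. ∎

### 6.3 Proof of Theorem 3

**Lemma 2.** *Let $p=\lfloor\delta^{-1/2}\rfloor$ and $\Delta\le t\le3\Delta$. There is a function $a_t$, with $0\le a_t\le C\Delta$ and $|a_t'|\le C\Delta$, such that the law of $\bar Y_0$ given $X_t=x$ is within Wasserstein-1 distance $C(1+|x|)\Delta$ of $\mathcal N(x,a_t(x))$.*

Set $\bar\pi(y)=\mathbb E[(1+X_\Delta^2)\varphi_h(y-\bar Y_0)]$. Since $\|\varphi_h'\|_\infty\le C/\Delta$ and $h^2\le a_t+h^2\le Ch^2$, Lemma 2 and (3) give
$$\|\bar\pi\|_\infty+\|\bar\pi\|_1\le C.\tag{13}$$

*Independence of the segments.* Let $X'$ be an independent copy of $X$. Exchanging the paths after their first meeting shows that the probability of no meeting before $t$ equals $\mathbb E[\operatorname{sgn}(X_0-X_0')\operatorname{sgn}(X_t-X_t')]$. By the spectral gap, this is at most $e^{-ct}$. By coupling, it bounds the absolute regularity coefficient of $X$. We may thus treat the three segments as independent, at a cost $o(1)$ in total variation.

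With $e^{-\theta\Delta}=\gamma_2/\gamma_1$, the bounds (10)–(12) give $|\hat\theta-\theta|+|\hat m-m|=O_P(T^{-1/2})$. We condition on the first segment, assume $|\hat\theta|+|\hat m|\le C$, and set $g(x)=b(x)+\hat\theta(x-\hat m)$.

*Variance.* Itô's formula for $e^{\hat\theta t}(X_t-\hat m)$ gives
$$R_k=\int g(X_t)\varpi_k(dt)+R_k'.$$
Here $\varpi_k$ is a positive measure on $(k\Delta,(k+2)\Delta]$ with mass in $[c,C]$. The term $R_k'$ collects the stochastic integrals and the errors. Given the past at time $k\Delta$, it is centred with variance at most $C/\Delta$.

Let $H$ and $\Sigma$ be the mean and covariance operator of $\hat H$. For $F\in L^2(\mathbb R)$ put $F_h=F*\varphi_h$. The variables $R_k'F_h(\bar Y_{k-1})$ are orthogonal at lags $\ge2$. Using (11) for the other part of $R_k$, we get
$$\langle F,\Sigma F\rangle\le CT^{-1}\,\mathbb E[(1+X_\Delta^2)F_h(\bar Y_0)^2].$$
Since $F_h^2\le F^2*\varphi_h$, (13) gives $\|\Sigma\|\le C/T$. Summing over an orthonormal basis gives $\operatorname{tr}\Sigma\le C/(Th)$. Therefore
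$$\mathbb E\hat J_h=\|H\|_2^2,\qquad\operatorname{Var}\hat J_h=\operatorname{tr}\Sigma^2+2\langle H,\Sigma H\rangle\le\frac C{T^2h}+\frac{C\|H\|_2^2}T.\tag{14}$$
If $b$ is affine, the coefficients of $g$ are $O_P(T^{-1/2})$. Then $|H|\le O_P(T^{-1/2})\bar\pi$, and so $\hat J_h=O_P(1/(T\sqrt h))$.

*Signal.* Let $d(b)\ge M\rho_N$ with $M\ge1$. Set $f=g\pi$ and $r=\|f\|_2\ge cM\rho_N$. Then
$$\langle H,f\rangle=\int\mathbb E[g(X_t)f_h(\bar Y_0)]\,\varpi_1(dt).$$
Fix $t$ and let $a=a_t+h^2$. The diffusion $d\xi_u=\frac12a'(\xi_u)du+\sqrt{a(\xi_u)}dW_u$ has a semigroup $(P_u)$ which is symmetric on $L^2(\mathbb R)$, with Dirichlet form $\frac12\int aF'^2$. Started at $x$, it satisfies $\mathbb E|\xi_1-x-\sqrt{a(x)}W_1|\le C\Delta$, because $|a'|\le C\Delta$ and $|(\sqrt a)'|\le C\Delta/h$. By Lemma 2,
$$\big|\mathbb E[g(X_t)f_h(\bar Y_0)]-\langle f,P_1f\rangle\big|\le C\Delta\|f'\|_\infty\int(1+|x|)|f|.$$
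Splitting the last integral at $|x|=C\ln N$ bounds it by $Cr\ln^{3/2}N$. Moreover $r^{2/\alpha}\ge c\Delta/\ln N$. By Lemma 1, the right-hand side is thus at most $Cr^2\Delta^{1/4}\ln^3N$.

Jensen's inequality for the spectral measure of $f$, together with Lemma 1, gives $\langle f,P_1f\rangle\ge r^2\exp(-Ch^2r^{-2/\alpha})$. Hence
$$\|H\|_2\ge cr\big[\exp(-Ch^2r^{-2/\alpha})-C\Delta^{1/4}\ln^3N\big].$$

If $\beta\ge\beta_3$, then $h\asymp\rho_N^{1/\alpha}$, and $T\sqrt h\,\|H\|_2^2\ge cM^2$. If $\beta_2\le\beta<\beta_3$, then $h=\sqrt\Delta$, and for large $M$ the bracket exceeds $\frac12N^{-CM^{-2/\alpha}}$. Since $T\Delta^{\alpha+1/4}\asymp N^{1-\beta/\beta_3}$, we get $T\sqrt h\,\|H\|_2^2\to\infty$ for large $M$. We conclude by (14) and Chebyshev's inequality. ∎

### 6.4 Proof of Theorem 4

Let $Q$ be the model with $b(x)=-x$, $\sigma\equiv1$ and $\mathcal N(0,1)$ errors. Its invariant density is $\pi_0\propto e^{-x^2}$. For each small $c_0>0$ we construct an alternative, or a mixture of alternatives, with $d(b)\ge cc_0\rho_N$. The law of its data will be within total variation distance $Cc_0^2+o(1)$ of a law with affine drift. The constants $c,C$ will not depend on $c_0$, so this proves the theorem.

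#### 6.4.1 The last row

Let $h=T^{-2/(4\alpha+1)}$. Take a nonzero $\psi\in C_c^\infty(0,1)$ orthogonal to affine functions, and set $g_j(x)=c_0h^\alpha\psi(x/h-j)$ for $0\le j<\lfloor1/h\rfloor$. The drifts $-x+\sum\pm g_j$ satisfy Assumptions 1–2 and have $d(b)\ge cc_0h^\alpha$. With $\sigma\equiv1$, their invariant densities are $\pi_0(1+o(1))$, so we may start them from $\pi_0$.

Give the signs the uniform law, and let $M_j=\int_0^Tg_j(X)dW$. The likelihood ratio of the whole path is $\prod_j\cosh(M_j)e^{-\langle M_j\rangle/2}$. Since $\ln\cosh x\ge x^2/2-x^4/12$, the Kullback divergence of $Q$ from the mixture is at most
$$\sum_j\mathbb E_QM_j^4\le C\sum_j\mathbb E_Q\langle M_j\rangle^2\le Cc_0^4h^{4\alpha-1}(T^2h^2+Th)\le Cc_0^4.$$
We used the Burkholder–Davis–Gundy inequality and the spectral gap. Pinsker's inequality concludes.

#### 6.4.2 Bisection of the time interval

For $I=(s,t]\subset(0,T]$, we write $k\in I$ when $k\delta\in I$. Let $Q_x$ be $Q$ conditioned on $X_s=x$, and set
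$$E_I=\mathbb E_Q[\,\cdot\mid X_s,X_t,(Y_k)_{k\in I}],\qquad\|\cdot\|_I=\sup_x\|\cdot\|_{L^2(Q_x)}.$$

**Lemma 3.** *Let $L_I$ and $S_I$ be functions of the path and the errors on $I$, with means $1$ and $0$ under every $Q_x$. Suppose that $L$ is multiplicative and $S$ is additive over adjacent intervals. Suppose also that, for some $t_0\le T$,*
$$\|E_IS_I\|_I\le\eta\ \text{ for all }I,\qquad\|E_I(L_I-1-S_I)\|_I\le\eta^2\ \text{ if }|I|\le t_0.$$
*If $\eta^2\sqrt{T/t_0}\le1/300$, then $\|E_IL_I-1\|_I\le\eta+10\eta^2\sqrt{T/t_0}$ for $I=(0,T]$.*

When $L_{(0,T]}$ is a likelihood ratio, this bounds the total variation distance between the laws of the data.

Fix an even $C^\infty$ function $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. In the next two constructions, the frequency $\omega$ satisfies
$$N^c\le\omega\le N,\qquad\omega^2\sqrt\delta\ge C_0\ln N,\tag{15}$$
where $C_0$ is a large constant.

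#### 6.4.3 The third row, and the first two rows for $\Theta_\sigma$

Take $\omega=(N\sqrt\delta)^{1/(4\alpha+4)}$ if $\beta<\beta_2$, and $\omega^2=C_0\ln N/\sqrt\delta$ otherwise. Then (15) holds and $\omega^{4\alpha+4}\ge cN\sqrt\delta$. Set
$$\eta=c_0\omega^{-\alpha-1},\qquad q(x)=\eta\omega^2\chi(x)\sin\omega x,\qquad g(x)=\frac2{\pi_0(x)}\int_{-\infty}^xq\pi_0.$$
Since $q$ is odd, $g$ is supported in $A$. Moreover $\frac12g'-xg=q$. Integration by parts gives, with $\chi_1=(\chi\pi_0)'/\pi_0$,
$$g=-2\eta\omega\chi\cos\omega x+2\eta\chi_1\sin\omega x+O(\eta/\omega).\tag{16}$$
Thus $\|g^{(j)}\|_\infty\le C_jc_0\omega^{j-\alpha}$, and $G=\int_0^xg$ is $O(\eta)$.

For small $c_0$, the drift $b=-x+g$ satisfies Assumptions 1–2. By the Riemann–Lebesgue lemma, $d(b)\ge cc_0\omega^{-\alpha}$. We keep $\sigma\equiv1$ and Gaussian errors. The invariant density is $\pi_0(1+O(\eta))$, so we may again start from $\pi_0$. The likelihood ratios are
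$$L_I=\exp\Big(S_I-\frac12\int_Ig^2(X_u)du\Big),\qquad S_I=\int_Ig(X_u)dW_u.$$

**Lemma 4.** *We have $\|E_IS_I\|_I\le C\eta$ for all $I$, and $\|E_I(L_I-1-S_I)\|_I\le C\eta^2$ if $|I|\le\sqrt\delta$.*

By Lemma 3 with $t_0=\sqrt\delta$, the distance is at most $C\eta+C\eta^2(N\sqrt\delta)^{1/2}\le o(1)+Cc_0^2$.

#### 6.4.4 The first two rows for $\Theta_\tau$, and the second for $\Theta$

For large $\omega$, set
$$\epsilon=c_0\omega^{-\alpha-2},\qquad\varsigma(x)=\chi(x/\omega)\sin\omega x,\qquad\phi(x)=x+\epsilon\varsigma(x).$$
Under $Q$, the process $\phi(X)$ is a stationary diffusion, with
$$\sigma=\phi'\circ\phi^{-1},\qquad b(x)+x=\epsilon\big(\varsigma-z\varsigma'+\tfrac12\varsigma''\big)(z)\quad\text{at }z=\phi^{-1}(x).$$
We have $|\varsigma^{(j)}|\le C_j\omega^j$, and $|z|\le\omega$ on the support of $\varsigma$. Also $|(\phi^{-1})^{(j)}|\le C_j\omega^{j-1}$ for $j\ge1$. So the $j$-th derivative of $b(x)+x$ is bounded by $C_jc_0\omega^{j-\alpha}$, while $\sigma-1$ and $\sigma'$ tend to zero uniformly. Assumptions 1–2 therefore hold. On $A$, $b(x)+x=-\frac12\epsilon\omega^2(\sin\omega x+o(1))$, whence $d(b)\ge cc_0\omega^{-\alpha}$.

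Outside an event of probability at most $2Ne^{-\omega^2/4}$, the data from this alternative equal
$$X_{k\delta}+\epsilon\sin(\omega X_{k\delta})+\varepsilon_k,\qquad k\le N.\tag{17}$$

Now take $\omega=\max\{N^{1/(4\alpha+8)},(N/\delta)^{1/(4\alpha+10)}\}$, which satisfies (15) when $\beta<\beta_2$. Let $p=\lceil1/(\omega^2\delta)\rceil$. The likelihood ratios of (17) with respect to $Q$ are
$$L_I=\exp\Big(S_I-\frac{\epsilon^2}2\sum_{k\in I}\sin^2(\omega X_{k\delta})\Big),\qquad S_I=\epsilon\sum_{k\in I}\sin(\omega X_{k\delta})\varepsilon_k.$$

**Lemma 5.** *For all $I$, $\|E_IS_I\|_I^2\le Cp\epsilon^2$.*

If $|I|\le p\delta$, conditioning on $X$ gives $\|L_I-1-S_I\|_I^2\le e^{p\epsilon^2}-1-p\epsilon^2$. By the choice of $\omega$,
$$Np\epsilon^4\le c_0^4\big(N\omega^{-4\alpha-8}+N\delta^{-1}\omega^{-4\alpha-10}\big)\le2c_0^4.$$
In particular $p\epsilon^2\to0$, since $p/N\to0$. Lemma 3, with $\eta^2=Cp\epsilon^2$ and $t_0=p\delta$, bounds the distance by $o(1)+Cc_0^2$.

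#### 6.4.5 The first row for $\Theta$

Use the alternative (17) with $\omega^2=24\ln N/\delta$. As null model take $X$ itself, with errors $\varepsilon_k+\epsilon\sin\vartheta_k$, where the $\vartheta_k$ are independent and uniform on $[0,2\pi]$. These errors satisfy Assumption 3.

The covariance matrix $(\frac12e^{-\delta|j-k|})$ has eigenvalues at least $\frac12\tanh(\delta/2)\ge\delta/5$. So we may write $X_{k\delta}=X_k'+\zeta_k$, with $\zeta_k$ i.i.d. $\mathcal N(0,\delta/5)$ and independent of $X'$.

Condition on $X'$ and on all the sums $\zeta_k+\varepsilon_k$. The phases $\omega X_{k\delta}$ are then independent Gaussian variables, with variance at least $\omega^2\delta/6=4\ln N$. By its Fourier series, the law of each phase modulo $2\pi$ is within $CN^{-2}$ of the uniform law. The two laws of the data are thus within $C/N$ of each other. ∎

## A Additional proofs

### A.1 Proof of Lemma 1

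Partition $\mathbb R$ into intervals $I$ of length $h=r^{1/\alpha}\le C$. On each $I$, a Taylor polynomial $P$ satisfies $|g-P|+h|g'-P'|\le Ch^\alpha$. By equivalence of norms on polynomials of bounded degree,
$$\sup_I(|g|+h|g'|)\le C\big(h^{-1/2}\|g\|_{L^2(I)}+h^\alpha\big).$$
If $I$ meets $[-1/h,1/h]$, then $1+|x|\le C/h$ on $I$, and $\sup_I\pi\le C\inf_I\pi$ by (3). Hence
$$\sup_I\Psi\le C\big(h^{-3/2}\|g\pi^a\|_{L^2(I)}+h^{\alpha-1}\inf_I\pi^a\big).$$
On the other intervals we use $\Psi\le Ce^{-c|x|}$. Taking the maximum gives the second bound. Squaring, integrating and summing gives the first. ∎

### A.2 Proof of Lemma 2

Given $X_t=x$, the reversed path $(X_{t-u})$ solves (1) from $x$, with some Brownian motion $W'$. As the coefficients are Lipschitz,
$$\mathbb E|X_{t-u}-x-\sigma(x)W_u'|\le C(1+|x|)\Delta\qquad(u\le t).$$
Average this over $u=t-j\delta$, $1\le j\le p$. The corresponding mean of $W'$ is Gaussian, with variance $v_t\le3\Delta$.

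By the mean central limit theorem (Goldstein (2010)), the Wasserstein distance from $\bar\varepsilon_0$ to $\mathcal N(0,\tau^2/p)$ is at most $\mathbb E|\varepsilon_1|^3/(\tau^2p)\le C\Delta$. Take $a_t=\sigma^2v_t+\tau^2/p$. ∎

### A.3 Proof of Lemma 3

Set $f_I=E_IL_I-1$ and $r_I=f_I-E_IS_I$. Let $I',I''$ be the two halves of $I$. They are independent given the value of $X$ at the midpoint. So $1+f_I=E_I[(1+f_{I'})(1+f_{I''})]$, and
$$r_I=E_I[r_{I'}+r_{I''}+f_{I'}f_{I''}].$$
The variable $r_{I''}$ is centred given the past, hence orthogonal to $r_{I'}$. Also $\|f_{I'}f_{I''}\|_I\le\|f_{I'}\|_{I'}\|f_{I''}\|_{I''}$.

Choose $j_0$ with $T/t_0\le2^{j_0}<2T/t_0$. Let $x_j$ be the maximum of $\|r_I\|_I$ over the dyadic intervals of length $2^{j-j_0}T$. Then
$$x_0\le\eta^2,\qquad x_{j+1}\le\sqrt2x_j+(\eta+x_j)^2.$$
For $y_j=2^{-j/2}x_j/\eta^2$, this gives $y_0\le1$ and
$$y_{j+1}\le y_j+\sqrt2\,2^{-j/2}+\sqrt2\,2^{j/2}\eta^2y_j^2.$$
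If $y_0,\dots,y_j\le7$ and $j<j_0$, summation gives $y_{j+1}\le6+168\cdot2^{j_0/2}\eta^2\le7$. Hence $x_{j_0}\le7\cdot2^{j_0/2}\eta^2\le10\eta^2\sqrt{T/t_0}$. ∎

### A.4 Conditional variances

Under the conditioning which defines $E_I$, the path on $I=(s,t]$ is Gaussian with nonrandom covariance. Write $\hat X_u$ for its mean and $V_u$ for its variance. Its squared Cameron–Martin norm is that of the Ornstein–Uhlenbeck bridge, plus one term for each observation:
$$\mathcal E(\psi)=\int_I(\psi'^2+\psi^2)+\sum_{k\in I}\psi(k\delta)^2,\qquad\psi(s)=\psi(t)=0.$$
For a linear combination $\Lambda$ of values of the path, we therefore have
$$\operatorname{Var}_I(\Lambda X)=\sup_\psi\frac{(\Lambda\psi)^2}{\mathcal E(\psi)}=\sup_\psi\{2\Lambda\psi-\mathcal E(\psi)\}.\tag{18}$$
A tent of height $1$ and half-width $w\le\sqrt\delta$ has $\mathcal E(\psi)\le C/w$. Writing $[u]=\min(u-s,t-u)$, we get
$$V_u\ge c\min([u],\sqrt\delta).\tag{19}$$

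### A.5 Proof of Lemma 4

*Step 1: first order.* Let $F(x)=\int\hat F(\xi)e^{i\xi x}d\xi$ be a fixed smooth function with compact support, and let $|\omega'|\ge\omega$. By the rapid decay of $\hat F$ and (15),
$$|E_I[F(X_u)e^{i\omega'X_u}]|\le\int|\hat F(\xi)|e^{-(\omega'+\xi)^2V_u/2}d\xi\le Ce^{-\omega^2V_u/8}+CN^{-3}.$$
With (19) and (15), this gives
$$\int_I|E_I[F(X_u)e^{i\omega'X_u}]|\,du\le C\omega^{-2}.\tag{20}$$
By Itô's formula, $S_I=G(X_t)-G(X_s)-\int_Iq(X_u)du$. So $|E_IS_I|\le C\eta$.

*Step 2: second order.* Let $B_I=\frac12(S_I^2-\int_Ig^2(X_u)du)$. We prove that
$$\|E_IB_I\|_I\le C\eta^2\qquad\text{if } l:=|I|\le\sqrt\delta.\tag{21}$$
It is enough to treat starting points $|x|\le1$. Indeed, let $s'$ be the hitting time of $A$. Then $B_I=0$ if $s'\ge t$, and $B_I=B_{(s',t]}$ otherwise. Conditioning in addition on the path and the errors up to $s'$ can only increase the $L^2$ norm. The strong Markov property then leads to a shorter interval and a starting point in $A$.

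By Step 1, $E_IS_I^2=E_I(\int_Iq(X_u)du)^2+O(\eta^2)$. Squaring (16) and using (20),
$$E_I\int_Ig^2(X_u)du=2\eta^2\omega^2E_I\int_I\chi^2(X_u)du+O(\eta^2).$$
For $u<u'$ in $I$, put $w=u'-u$, $D=X_{u'}-X_u$ and $Z=(X_u+X_{u'})/2$. Then (21) reduces to showing that, in $L^2(Q_x)$,
$$\iint_{u<u'}E_I\big[\chi(X_u)\chi(X_{u'})(\cos\omega D-\cos2\omega Z)\big]=\frac2{\omega^2}E_I\int_I\chi^2(X_u)du+O(\omega^{-4}).\tag{22}$$

We first collect some covariance bounds. As $l\le\sqrt\delta$,
$$\mathcal E(\psi)\le\int\psi'^2+\frac3l\sup\psi^2\le4\int\psi'^2.$$
By (18), conditional variances are at least a quarter of those of the Brownian bridge on $I$. For that bridge, the correlation between times $u$ and $u'$ is nonnegative, and it is at most $1/2$ when $w>l/2$. Consequently, if $|a|,|a'|\ge\omega/2$, and either $aa'>0$ or $w>l/2$,
$$|E_Ie^{iaX_u+ia'X_{u'}}|\le e^{-c\omega^2([u]+[u'])}.\tag{23}$$
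The integral of this bound over $I^2$ is $O(\omega^{-4})$.

Let $V=\operatorname{Var}_ID$, $\hat D=E_ID$ and $\Gamma=\operatorname{Cov}_I(Z,D)$. The bridge comparison gives $V\ge w/8$ for $w\le l/2$. Taking $\psi'=\mathbb 1_{[u,u']}-w/l$ in (18) gives $V\ge w-4w^2/l$. Under $Q_x$ with $|x|\le1$, we have
$$|\mathbb ED|\le w,\qquad\operatorname{Var}D\le w,\qquad\operatorname{Var}Z\le l,\qquad|\operatorname{Cov}(Z,D)|\le w.$$
Hence the Gaussian variable $\hat D$ has variance $\operatorname{Var}D-V\le4w^2/l$. Since $\Gamma=\operatorname{Cov}(Z,D)-\operatorname{Cov}(E_IZ,\hat D)$, we obtain
$$0\le w-V\le4w^2/l,\qquad\|\hat D\|_{L^4}\le Cw/\sqrt l,\qquad|\Gamma|\le3w.\tag{24}$$

Now expand the two factors $\chi$ in (22) as Fourier integrals, with variables $\xi,\xi'$. Restricting to $|\xi|,|\xi'|\le\sqrt\omega$ costs $O(\omega^{-4})$. By (23), the term in $\cos2\omega Z$ and the region $w>l/2$ both contribute $O(\omega^{-4})$.

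Put $\zeta=\xi+\xi'$, $\nu=(\xi'-\xi)/2$ and $\lambda=\omega+\nu$. The weight $\hat\chi(\xi)\hat\chi(\xi')$ is even in $\nu$, so we may replace $e^{i\nu D}\cos\omega D$ by $\cos\lambda D$. The Gaussian formula gives
$$E_I[e^{i\zeta Z}\cos\lambda D]=E_I[e^{i\zeta Z}]\;e^{-\lambda^2V/2}\,\cos\big(\lambda(\hat D+i\zeta\Gamma)\big).$$
For $w\le l/2$ and large $\omega$, (24) bounds the three factors as follows:
$$|E_Ie^{i\zeta Z}-E_Ie^{i\zeta X_u}|\le|\zeta\hat D|+C\zeta^2w,\qquad|e^{-\lambda^2V/2}-e^{-\lambda^2w/2}|\le\frac{2\lambda^2w^2}le^{-\lambda^2w/16},$$
$$\big|\cos\big(\lambda(\hat D+i\zeta\Gamma)\big)-1\big|\le\lambda^2(\hat D^2+9\zeta^2w^2)e^{\lambda^2w/32}.$$
Replacing the product by $E_I[e^{i\zeta X_u}]e^{-\lambda^2w/2}$ thus causes an error with $L^2$ norm at most
$$C(1+\zeta^2)\,l^{-1}(w+\omega^2w^2)e^{-c\omega^2w}.$$
Its integral over $u\in I$ and $w>0$ is $O((1+\zeta^2)\omega^{-4})$. Finally,
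$$\int_0^{\min(t-u,\,l/2)}e^{-\lambda^2w/2}dw=\frac2{\omega^2}-\frac{4\nu}{\omega^3}+O\Big(\frac{\nu^2}{\omega^4}+\frac{e^{-c\omega^2(t-u)}}{\omega^2}\Big).$$
After integration in $u,\xi,\xi'$, the first term gives the main term of (22). The second is odd in $\nu$ and vanishes. The remainder gives $O(\omega^{-4})$. This proves (21).

*Step 3: higher orders.* Let $r_I^*=E_I(L_I-1-S_I-B_I)$, which is centred under every $Q_x$. If $|I|\le\omega^{-2}$, then $\|g\|_\infty^2|I|\le C\eta^2$. The expansion of $L_I$ in iterated Itô integrals then gives
$$\|r_I^*\|_I\le\sum_{j\ge3}(C\eta)^j/\sqrt{j!}\le C\eta^3.$$
Since $B_I=B_{I'}+B_{I''}+S_{I'}S_{I''}$, the argument of A.3 shows that
$$r_I^*=E_I\big[r_{I'}^*+r_{I''}^*+f_{I'}f_{I''}-(E_{I'}S_{I'})(E_{I''}S_{I''})\big].$$
Bisect an interval of length at most $\sqrt\delta$ until the pieces have length at most $\omega^{-2}$. This takes $j_0$ steps, with $2^{j_0}\le2\omega^2$. Let $x_j$ be the largest $\|r_I^*\|_I$ at the $j$-th level, counted from the finest.

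As long as $x_j\le\eta^2$, Steps 1 and 2 give $x_{j+1}\le\sqrt2x_j+C\eta^3$. By induction, $x_j\le C2^{j/2}\eta^3\le C\omega\eta^3$ for all $j\le j_0$. This stays below $\eta^2$ because $\omega\eta\to0$. Together with (21), it proves the lemma. ∎

### A.6 Proof of Lemma 5

Write $\partial_j=\partial/\partial Y_j$, $V_k=V_{k\delta}$, and
$$s_k=E_I\sin(\omega X_{k\delta})=\sin(\omega\hat X_{k\delta})e^{-\omega^2V_k/2}.$$
We have $\partial_j\hat X_{k\delta}=\psi(j\delta)$, where $\psi(u)=\operatorname{Cov}_I(X_{k\delta},X_u)$ satisfies $\mathcal E(\psi)=V_k$. Hence $\partial_k\hat X_{k\delta}=V_k$ and $\sum_j(\partial_j\hat X_{k\delta})^2\le V_k$.

The first relation shows that $\operatorname{Cov}_I(\sin(\omega X_{k\delta}),X_{k\delta})=\partial_ks_k$. Since $\varepsilon_k=Y_k-X_{k\delta}$, it follows that
$$E_IS_I=\epsilon\,E_I\sum_{k\in I}(s_k\varepsilon_k-\partial_ks_k).$$
Given the path $X$, the $\varepsilon_k$ are standard Gaussian and $\partial_j=\partial/\partial\varepsilon_j$. Gaussian integration by parts yields
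$$\mathbb E\Big(\sum_k(s_k\varepsilon_k-\partial_ks_k)\Big)^2=\mathbb E\sum_ks_k^2+\mathbb E\sum_{j,k}\partial_js_k\,\partial_ks_j\le\sum_{k\in I}(1+\omega^2V_k)e^{-\omega^2V_k}.$$
By (19) and (15), the last sum is at most $C(1+1/(\omega^2\delta))\le Cp$. ∎
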